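\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

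\title{A proof of the minimax rate \\ of inverse reinforcement learning \\ from optimal demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many trajectories of an optimal expert are needed to learn an $\varepsilon$-optimal policy under known stochastic dynamics. For rewards linear in $d$ features, as in Abbeel and Ng's apprenticeship learning, the answer is $\min\{\sqrt d/\varepsilon,\,1/\varepsilon^2\}$.

For an arbitrary reward class, we show that the fat-shattering dimension determines the worst-case rate. The bounds do not depend on the horizon or on the numbers of states and actions. The learner is obtained from the projected subgradient method for an inverse optimization problem, and it is not computationally efficient.
\end{abstract}

\section{Introduction}

A planner for driving or scheduling often has a good model of the consequences of its actions, but no numerical statement of what is wanted. Inverse reinforcement learning (IRL) \cite{NR00} supplies the missing objective from the behavior of an expert who optimizes it. Recording an expert is costly, so it is a basic question how many demonstrations are needed.

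Abbeel and Ng \cite{AN04} studied this question for known dynamics and a reward that is linear in $d$ features. With returns normalized to $[-1,1]$, they showed that $O(d\log d/\varepsilon^2)$ trajectories suffice to come within $\varepsilon$ of the expert's value. Syed and Schapire \cite{SS07} reduced this to $O(\log d/\varepsilon^2)$. Both methods estimate the expert's mean feature vector, which takes order $1/\varepsilon^2$ trajectories. Neither uses the premise that the expert is optimal.

That premise gives rates of order $1/\varepsilon$ when the actions determine their consequences. For such problems, online inverse linear optimization gives $\tilde O(d/\varepsilon)$ \cite{GGK21,STBO25}, Joshi et al.\ \cite{JLB26} obtain $O(\log|\cR|/\varepsilon)$ for a finite reward class $\cR$, and Dewasurendra \cite{Dew26} treats infinite classes. Here $\tilde O$ hides logarithmic factors. These arguments use the fact that each optimal demonstration is at least as good as the learner's alternative. This fails under stochastic dynamics, because an optimal expert can be unlucky. Rajaraman et al.\ \cite{RHY21} asked whether optimality helps under known stochastic dynamics, and showed that it does for three states and terminal rewards. To our knowledge, the minimax rate had not been determined even in the model of Abbeel and Ng.

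We determine it for every reward class, up to logarithmic factors. From $N$ trajectories of an optimal expert, our learner loses at most
\[
    \frac{C\log^2(2N)}{N}\left(1+\int_0^1\log\cM(t)\,dt+\log\frac1\delta\right)
\]
with probability $1-\delta$, where $\cM(t)$ is the packing number of the return functions on $N$ trajectories. In the model of Abbeel and Ng this is $\tilde O(\sqrt{\min\{d,N\}}/N)$, and we prove a matching lower bound. For example, at $\varepsilon=1/d$ both $\log d/\varepsilon^2$ and $d/\varepsilon$ are of order at least $d^2$, while about $d^{3/2}$ demonstrations are necessary and sufficient.

The last step of our upper bound uses an idea of Kitaoka and Eto \cite{KE23}. They exchange the minimum and the maximum in adversarial IRL and let a solver respond to the reward. What remains is a convex suboptimality loss, to which the projected subgradient method applies. We make the same exchange for whole learning rules, so that our task becomes to show that such a loss is nonnegative on a certain convex set. For this we remove from the return the part of its fluctuation that is caused by the dynamics. The remainder is linear in the reward, and it is also a martingale transform of the nonnegative suboptimality loss of a trajectory. The first fact bounds its complexity, and the second shows that it is rarely large.

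Section~\ref{sec:setting} states the problem. Section~\ref{sec:loss} studies the suboptimality loss under stochastic dynamics. Section~\ref{sec:upper} constructs the learner and proves the upper bound, Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves its optimality, Theorem~\ref{thm:fat}. Section~\ref{sec:examples} treats linear rewards and other classes, and Section~\ref{sec:related} compares with earlier work.

\section{Inverse reinforcement learning with known dynamics}\label{sec:setting}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, let $H\ge1$, and let $\cT=(\mathcal S\times\mathcal A)^H$ be the space of trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. A \emph{history of length $i$}, for $0\le i\le 2H$, consists of the first $i$ entries of a trajectory. The \emph{dynamics} give the law of $s_h$ after each history of length $2h-2$, including the law of $s_1$. A \emph{policy} gives the law of $a_h$ after each history of length $2h-1$. Markov decision processes are a special case.

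Let $\cP\subset\mathbb R^{\cT}$ be the set of trajectory laws of policies. A law belongs to $\cP$ exactly when its conditional laws of the states agree with the dynamics. These are linear conditions, so $\cP$ is a polytope. In particular, a mixture of policies has the law of a policy. For $Y\colon\cT\to\mathbb R$ we write $PY=\sum_\tau P(\tau)Y(\tau)$. We fix a \emph{solver} and define the \emph{gap} by
\[
    a(Y)\in\argmax_{P\in\cP}PY,
    \qquad
    \gap(Y,P):=\max_{P'\in\cP}P'Y-PY .
\]

Let $\cR$ be a nonempty class of \emph{return functions} $R\colon\cT\to[-1,1]$, and let $N\ge2$. The learner knows $\cR$ and the dynamics. It does not know the true return $R_0\in\cR$ or the expert $P_E\in\cP$. It receives a data set $D\in\cD:=\cT^N$ with law $P_E^N$, and it never observes a reward. A \emph{rule} is a family $\hat P=(\hat P_D)_{D\in\cD}$ of elements of $\cP$, and its loss is $\gap(R_0,\hat P_D)$. We put
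\[
    \eta:=\gap(R_0,P_E)
\]
and call the expert \emph{optimal} if $\eta=0$.

\begin{definition}
For $t>0$, let $\cM(t)$ be the largest number of elements of $\cR$ whose pairwise distances exceed $t$ in the maximum norm on some set of at most $N$ trajectories. Put
\[
    I:=1+\int_0^1\log\cM(t)\,dt .
\]
\end{definition}

Comparing volumes gives $\cM(t)\le(3/t)^N$ for $t\le1$, so $I$ is finite. On any set of at most $N$ trajectories, a maximal separated family is a $t$-cover of $\cR$ of size at most $\cM(t)$. Since $\cM$ is nonincreasing,
\begin{equation}\label{eq:dyadic}
    \sum_{j\ge1}2^{-j}\log\cM(2^{-j-3})\le16I .
\end{equation}
Throughout, $C$ denotes an absolute constant whose value may change.

\begin{remark}
We assume no model of the expert's policy. It may be randomized, depend on the history, and break ties in any way.
\end{remark}

\section{The suboptimality loss for stochastic dynamics}\label{sec:loss}

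For $R\colon\cT\to\mathbb R$, define functions $V_i$ of histories of length $i$ by backward induction. Let $V_{2H}=R$, let $V_{2h-1}$ be the maximum of $V_{2h}$ over $a_h$, and let $V_{2h-2}$ be the mean of $V_{2h-1}$ over $s_h$ under the dynamics. Then $V_0=\max_{P\in\cP}PR$. The \emph{suboptimality loss} of a trajectory is
\[
    \ell_R:=\sum_{h=1}^H(V_{2h-1}-V_{2h})\ \ge0 .
\]
For $H=1$ and linear $R$, its average over the data is the objective of \cite{KE23}.

\begin{definition}
Let $Q\in\cP$, and fix a policy with law $Q$. For $Y\colon\cT\to\mathbb R$, let $M_i$ be the expected value of $Y$ when the history of length $i$ is continued with this policy. Thus $M_i$ is defined at every history, $M_0=QY$ and $M_{2H}=Y$. The \emph{action part} of $Y$ is
\[
    T_QY:=\sum_{h=1}^H(M_{2h}-M_{2h-1}).
\]
\end{definition}

The operator $T_Q$ is linear, and $(M_i)$ is a martingale under $Q$. We use two inequalities of Burkholder.

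\begin{proposition}[\cite{Bur79,Bur84}]\label{prop:burkholder}
Let $M_0,\dots,M_m$ be a real martingale, let $(v_i)$ be predictable with $|v_i|\le1$, and let $G=\sum_{i=1}^m v_i(M_i-M_{i-1})$. Then, for $t>0$ and $2\le p<\infty$,
\[
    \Pr(|G|>t)\le\frac{2\,\E|M_m|}{t},
    \qquad
    \|G\|_p\le(p-1)\|M_m\|_p .
\]
\end{proposition}

The first lemma says that, under a nearly optimal policy, the action part of the return is rarely large.

\begin{lemma}\label{lem:rare}
For $Q\in\cP$, functions $R,U\colon\cT\to\mathbb R$ and $t>0$,
\[
    Q(|T_QU|>t)\le\frac2t\bigl(\gap(R,Q)+Q|R-U|\bigr).
\]
\end{lemma}

\begin{proof}
By telescoping,
\[
    R+\ell_R=V_0+\sum_{h=1}^H(V_{2h-1}-V_{2h-2}).
\]
The $h$th summand is determined by the history of length $2h-1$ and has mean zero after every history of length $2h-2$. Hence $Q\ell_R=\gap(R,Q)$. For the same reason, the martingale of $R+\ell_R$ does not move when an action is revealed, so $T_Q(R+\ell_R)=0$. Therefore
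\[
    T_QU=-T_Q(\ell_R+R-U).
\]
Apply the first inequality of Proposition~\ref{prop:burkholder} and use $\ell_R\ge0$.
\end{proof}

The second lemma says that the action part accounts for the difference between two policies, and that it can be kept bounded independently of $H$.

\begin{lemma}\label{lem:stop}
Let $Q\in\cP$, $p\ge2$, $b>0$ and $|Y|\le b$. There are a function $z$ on $\cT$ and a set $S\subset\cT$, determined by $Q,p,b,Y$, such that
\begin{enumerate}
\item[(1)] $|z|\le(2p+2)b$, and $z=T_QY$ outside $S$;
\item[(2)] $Q(S)\le2^{-p}$;
\item[(3)] $(P-Q)Y\le(P-Q)z+2bP(S)$ for every $P\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the event that $|\sum_{l\le h}(M_{2l}-M_{2l-1})|>2pb$ for some $h\le H$. On $S$, let $\sigma$ be the first such $h$, and outside $S$ let $\sigma=H$. Put $z=\sum_{h\le\sigma}(M_{2h}-M_{2h-1})$. Every increment is at most $2b$ in absolute value, which gives (1).

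The event $\{\sigma\ge h\}$ is determined by the history of length $2h-2$. So $z$ is a martingale transform under $Q$. Hence $Qz=0$ and $Q|z|^p\le((p-1)b)^p$. Since $|z|>2pb$ on $S$, Markov's inequality gives (2).

The increments $M_{2h-1}-M_{2h-2}$ have conditional mean zero under every $P\in\cP$, because all policies share the dynamics. Hence $PM_{2\sigma}-QY=Pz=(P-Q)z$. Finally $|Y-M_{2\sigma}|\le2b\,1_S$, which gives (3).
\end{proof}

\section{A proof of the upper bound with the projected subgradient method}\label{sec:upper}

We record tail bounds with the following notation.

\begin{definition}
For a random variable $Z$ and numbers $u>0$, $v\in\mathbb R$, write $Z\preceq(u,v)$ if $\E\exp((Z-v)/u)\le1$.
\end{definition}

This implies $\E Z\le v$ and $\Pr(Z>v+u\log(1/\delta))\le\delta$. By convexity of the exponential, $Z\preceq(u,v)$ and $Z'\preceq(u',v')$ imply $Z+Z'\preceq(u+u',v+v')$, with no independence assumption. By Jensen's inequality, the relation survives increasing $u$ or $v$, and replacing $Z$ by a conditional expectation of $Z$.

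Put $n=\lfloor N/2\rfloor$, $J=\lceil\log_2N\rceil$ and $b_j=3\cdot2^{-j}$. Let $D_0$ be the first $n$ trajectories of $D$, and let $\tau_1,\dots,\tau_n$ be the next $n$. We use $D_0$ to split each return into pieces, so that there are few possibilities for the large pieces.

\begin{lemma}\label{lem:chain}
One can assign to each $R\in\cR$ and $D_0\in\cT^n$ functions $Y_1^R,\dots,Y_J^R$ on $\cT$ with the following properties.
\begin{enumerate}
\item[(1)] $|Y_j^R|\le b_j$ on $\cT$.
\item[(2)] For fixed $D_0$, the tuple $(Y_1^R,\dots,Y_j^R)$ takes at most $m_j:=\prod_{l=1}^j\cM(2^{-l-1})$ values as $R$ varies. Moreover $\sum_j2^{-j}\log m_j\le32I$.
\item[(3)] If $D_0$ has law $P_E^n$, then $\beta:=\sup_{R\in\cR}P_E|R-\sum_jY_j^R|$ satisfies $\beta\preceq(C/N,\,CI/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$, choose a $2^{-j-1}$-cover of $\cR$ on $D_0$ consisting of at most $\cM(2^{-j-1})$ elements of $\cR$. Let $f_j$ be an element of it that covers $R$. Define
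\[
    U_0=0,\qquad Y_j^R=\Proj_{[-b_j,b_j]}(f_j-U_{j-1}),\qquad U_j=U_{j-1}+Y_j^R,
\]
where the projection is pointwise. This gives (1) and the count in (2). The sum in (2) is bounded by \eqref{eq:dyadic}.

Let $B_j=\{|R-f_j|>2^{-j}\}$ and $f_0=0$. Outside $B_1\cup\dots\cup B_j$ we have $|f_l-f_{l-1}|\le b_l$ for all $l\le j$, and so $U_j=f_j$. If $j$ is the first index with $\tau\in B_j$, then at $\tau$
\[
    |R-U_J|\le|R-f_{j-1}|+\sum_{l\ge j}b_l\le8\cdot2^{-j}.
\]
If there is no such index, then $|R-U_J|\le2^{-J}$ at $\tau$. Consequently $\beta\le2^{-J}+8\sum_j2^{-j}\rho(2^{-j})$, where
\[
    \rho(t):=\sup\bigl\{P_E(|f-f'|>t)\ :\ f,f'\in\cR,\ |f-f'|\le t/2\text{ on }D_0\bigr\}.
\]

We bound $\rho(t)$ by double sampling \cite{VC71}. Suppose that $n\rho(t)>y\ge8$, and choose a pair $f,f'$ that witnesses this. Let $D_0'$ be an independent copy of $D_0$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $y/2$ entries of $D_0'$ satisfy $|f-f'|>t$.

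On the set $D_0\cup D_0'$, the differences of elements of $\cR$ have a $t/4$-cover of size at most $m:=\cM(t/8)^2$. In the above event, some element of this cover has absolute value at most $3t/4$ on all of $D_0$, and more than $3t/4$ on at least $y/2$ entries of $D_0'$. Swap the $i$th entries of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law and the cover. For a fixed element of the cover, the stated pattern then has probability at most $2^{-y/2}$.

Thus $\Pr(n\rho(t)>y)\le2m2^{-y/2}$ for $y\ge8$, and hence $\Pr(n\rho(t)>y)\le16me^{-y/3}$ for all $y\ge0$. Integration gives $\E e^{n\rho(t)/6}\le17m$, that is,
\[
    \rho(t)\preceq\left(\frac6n,\ \frac6n\bigl(\log17+2\log\cM(t/8)\bigr)\right).
\]
Summing over $t=2^{-j}$ with weights $8\cdot 2^{-j}$ and using \eqref{eq:dyadic} proves (3).
\end{proof}

In the next two statements, $(R_0,P_E)$ is drawn from a known prior with finite support, and $D$ is then drawn from $P_E^N$. The relation $\preceq$ refers to this joint law. Let $\cF_i$ be generated by $D_0,\tau_1,\dots,\tau_i$, and let
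\[
    Q_i:=\E[P_E\mid\cF_{i-1}]\in\cP .
\]
Given $\cF_{i-1}$, the trajectory $\tau_i$ has law $Q_i$. Given both $\cF_{i-1}$ and $(R_0,P_E)$, it has law $P_E$.

\begin{lemma}\label{lem:transfer}
For $1\le i\le n$ and $1\le c\le m$, let $\xi_i^c\colon\cT\to[-1,1]$ be an $\cF_{i-1}$-measurable random function. Then, for $0<\gamma\le1$,
\[
    \max_{c}\sum_{i=1}^n\bigl[(P_E-Q_i)\xi_i^c-\gamma\,Q_i(\xi_i^c)^2\bigr]
    \preceq\left(\frac4\gamma,\ \frac4\gamma\log m\right).
\]
\end{lemma}

\begin{proof}
Fix $c$, omit it from the notation, and call the sum $Z$. Put $\theta=\gamma/2$ and $f_i=1/(1-\theta\xi_i)$. By the two descriptions of the law of $\tau_i$, the products
\[
    A=\prod_i\frac{f_i(\tau_i)}{Q_if_i},
    \qquad
    B=\prod_i\frac{1/f_i(\tau_i)}{P_E(1/f_i)}
\]
both have mean one. So $\E\sqrt{AB}\le1$. Since $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$,
\[
    \log Q_if_i+\log P_E(1/f_i)\le\theta Q_i\xi_i+2\theta^2Q_i\xi_i^2-\theta P_E\xi_i .
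\]
Hence $AB\ge e^{\theta Z}$ and $\E e^{\gamma Z/4}\le1$. Sum this inequality over $c$.
\end{proof}

\begin{proposition}\label{prop:bayes}
There is an absolute constant $C_0$ with the following property. Let $0<\kappa\le1$ and
\[
    \omega:=\frac{C_0J^2}{\kappa N}.
\]
For every prior with finite support, the rule $\hat P_D=\frac1n\sum_{i=1}^nQ_i$ satisfies
\[
    \gap(R_0,\hat P_D)-(1+\kappa)\eta\preceq(\omega,\omega I).
\]
On data sets of probability zero the rule is defined arbitrarily.
\end{proposition}

\begin{proof}
Put $p=J+1$, $L_j=(2p+2)b_j$ and $\gamma=\kappa/(12J)$. Then $L_{j-1}=2L_j$ and $L_j\le18J2^{-j}$. Write
\[
    Y_j=Y_j^{R_0},\qquad U=\sum_{j=1}^JY_j,\qquad g_i=\gap(R_0,Q_i),\qquad\beta_i=\E[\beta\mid\cF_{i-1}].
\]
For each fixed $R\in\cR$, the function $|R-\sum_jY_j^R|$ is $\cF_0$-measurable and its $P_E$-mean is at most $\beta$. So its $Q_i$-mean is at most $\beta_i$. This holds for all $R$ at once, and in particular
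\begin{equation}\label{eq:residual}
    P_E|R_0-U|\le\beta,\qquad Q_i|R_0-U|\le\beta_i .
\end{equation}

\emph{Step 1: pieces that are usually zero.}
Apply Lemma~\ref{lem:stop} to $Q_i,p,b_j,Y_j$, and call the result $z_{ij},S_{ij}$. For $0\le j\le J$ define
\[
    y_{ij}=\sum_{l=1}^jz_{il},
    \qquad
    w_{ij}=\sgn(y_{ij})\max\{|y_{ij}|-2L_j,\,0\},
\]
and for $j\ge1$ define $\xi_{ij}=(w_{ij}-w_{i,j-1})/(3L_j)$. The expression for $w_{ij}$ is $1$-Lipschitz both in $y_{ij}$ and in the threshold $2L_j$. Hence
\[
    |w_{ij}-w_{i,j-1}|\le|z_{ij}|+2L_{j-1}-2L_j\le3L_j,
\]
so $|\xi_{ij}|\le1$. Since $w_{i0}=0$, we also have
\begin{equation}\label{eq:telescope}
    \Bigl|y_{iJ}-\sum_{j=1}^J3L_j\xi_{ij}\Bigr|\le2L_J .
\end{equation}

Next, $|y_{iJ}-y_{ij}|\le\sum_{l>j}L_l\le L_j$. So wherever $|y_{iJ}|\le L_j$, we have $|y_{ij}|\le2L_j$ and $|y_{i,j-1}|\le3L_j\le2L_{j-1}$, and therefore $\xi_{ij}=0$. Outside $\bigcup_lS_{il}$ we have $y_{iJ}=T_{Q_i}U$. Lemma~\ref{lem:rare}, Lemma~\ref{lem:stop}~(2) and \eqref{eq:residual} give
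\begin{equation}\label{eq:variance}
    Q_i\xi_{ij}^2\le Q_i(|y_{iJ}|>L_j)\le J2^{-p}+\frac{2(g_i+\beta_i)}{L_j}.
\end{equation}

\emph{Step 2: few possibilities for each piece.}
The function $\xi_{ij}$ and the set $S_{ij}$ are determined by $Q_i$ and $(Y_1,\dots,Y_j)$. By Lemma~\ref{lem:chain}~(2), this tuple belongs to an $\cF_0$-measurable list of length $m_j$, with repetitions allowed. Carry out the construction of Step 1 for every tuple in the list. Apply Lemma~\ref{lem:transfer} to the resulting functions, and again with parameter $1$ to the indicators of the resulting sets. We obtain
\begin{align*}
    Z_j&:=\sum_{i=1}^n\bigl[(P_E-Q_i)\xi_{ij}-\gamma Q_i\xi_{ij}^2\bigr]
    \preceq\Bigl(\frac4\gamma,\ \frac4\gamma\log m_j\Bigr),\\
    Z_j'&:=\sum_{i=1}^n\bigl[P_E(S_{ij})-2Q_i(S_{ij})\bigr]\preceq(4,\ 4\log m_j).
\end{align*}

\emph{Step 3: summation.}
We have $g_i-\eta=(P_E-Q_i)R_0$. By \eqref{eq:residual}, Lemma~\ref{lem:stop}~(3) and \eqref{eq:telescope},
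\[
    g_i-\eta\le\beta+\beta_i+4L_J+\sum_{j=1}^J\bigl[3L_j(P_E-Q_i)\xi_{ij}+2b_jP_E(S_{ij})\bigr].
\]
By \eqref{eq:variance}, $6\gamma J=\kappa/2$ and $2^{-J}\le1/N$,
\[
    4L_J+\sum_{j=1}^J\bigl[3L_j\gamma Q_i\xi_{ij}^2+4b_jQ_i(S_{ij})\bigr]
    \le\frac\kappa2(g_i+\beta_i)+\frac{CJ}N .
\]
Average over $i$, and put $\bar g=\frac1n\sum_ig_i=\gap(R_0,\hat P_D)$. The two displays give
\[
    \Bigl(1-\frac\kappa2\Bigr)\bar g-\eta
    \le\beta+\frac3{2n}\sum_{i=1}^n\beta_i+\frac{CJ}N+\frac1n\sum_{j=1}^J(3L_jZ_j+2b_jZ_j').
\]
Lemma~\ref{lem:chain}~(3) holds conditionally on $(R_0,P_E)$. So it holds under the joint law, for $\beta$ and for each $\beta_i$. Also $L_j/\gamma\le CJ^22^{-j}/\kappa$. By Step 2 and Lemma~\ref{lem:chain}~(2), the right-hand side is therefore
\[
    \preceq\left(\frac{CJ^2}{\kappa N},\ \frac{CJ^2I}{\kappa N}\right).
\]
Divide by $1-\kappa/2$, and use $\eta\ge0$ and $(1-\kappa/2)^{-1}\le1+\kappa\le2$.
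\end{proof}

It remains to remove the prior. We do this with an inverse optimization problem that has one forward problem for each data set.

\begin{definition}\label{def:inverse}
Fix $\kappa$ and $\omega$ as in Proposition~\ref{prop:bayes}. For a weight vector $\phi=((\phi_D)_{D\in\cD},v)$ in the Euclidean space $(\mathbb R^{\cT})^{\cD}\times\mathbb R$, put
\[
    G(\phi):=\bigl((a(\phi_D))_{D\in\cD},\,-1\bigr),
    \qquad
    F(\phi):=\phi^\intercal G(\phi)=\sum_{D\in\cD}\max_{P\in\cP}P\phi_D-v .
\]
For $R\in\cR$, $P\in\cP$ and a probability $\nu\ll P^N$ on $\cD$, put
\[
    \phi[R,P,\nu]:=\Bigl((\nu(D)R)_{D\in\cD},\ \
    \max_{P'\in\cP}P'R-(1+\kappa)\gap(R,P)-\omega\bigl(I+\KL(\nu\|P^N)\bigr)\Bigr).
\]
Let $\Phi$ be the closed convex hull of these vectors and the origin.
\end{definition}

The function $F$ is a suboptimality loss of the form used in \cite{KE23}, with $(0,1)$ in the role of the expert's action. It is convex and Lipschitz, and $G(\phi)$ is a subgradient. For a rule $\hat P$, define
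\[
    X_{R,P}(D):=\frac{\gap(R,\hat P_D)-(1+\kappa)\gap(R,P)}\omega-I .
\]
Substitution gives
\begin{equation}\label{eq:pairing}
    \phi[R,P,\nu]^\intercal(\hat P,-1)=\omega\bigl(\KL(\nu\|P^N)-\E_\nu X_{R,P}\bigr).
\end{equation}
We combine this with the Gibbs variational formula
\begin{equation}\label{eq:gibbs}
    \log\E_{P^N}e^{X}=\max_{\nu\ll P^N}\bigl\{\E_\nu X-\KL(\nu\|P^N)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:nonnegative}
$F\ge0$ on $\Phi$.
\end{lemma}

\begin{proof}
The function $F$ is continuous and positively homogeneous. So it suffices to treat a finite convex combination $\phi=\sum_cq_c\,\phi[R_c,P_c,\nu_c]$ with all $q_c>0$. Let $\hat P$ be the rule of Proposition~\ref{prop:bayes} for the prior that gives mass $q_c$ to $(R_c,P_c)$. By optimality of the solver, \eqref{eq:pairing}, \eqref{eq:gibbs} and $\log x\le x-1$,
\[
    F(\phi)\ge\phi^\intercal(\hat P,-1)
    \ge\omega\Bigl(1-\sum_cq_c\,\E_{P_c^N}\exp X_{R_c,P_c}\Bigr).
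\]
The last expression is nonnegative by Proposition~\ref{prop:bayes}.
\end{proof}

The learner is Algorithm~\ref{alg:main}. Its iterates depend only on the dynamics, $\cR$, $N$ and $\kappa$. The observed data select which component of the solver's answers is used.

\begin{algorithm}[ht]
\caption{Projected subgradient method over data sets}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\phi_1\leftarrow0$, \quad $\alpha\leftarrow\omega/(|\cD|+1)$, \quad $K\leftarrow\lceil(|\cT|+1)(|\cD|+1)/\omega^2\rceil$
\FOR{$k=1,\dots,K$}
\STATE $\phi_{k+1}\leftarrow\Proj_\Phi(\phi_k-\alpha G(\phi_k))$
\ENDFOR
\RETURN $\hat P_D=\frac1K\sum_{k=1}^Ka((\phi_k)_D)$ for the observed data set $D$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cR\subset[-1,1]^{\cT}$, $N\ge2$ and $0<\kappa\le1$. For every $R_0\in\cR$, every $P_E\in\cP$ and every $\delta\in(0,1)$, the output of Algorithm~\ref{alg:main} satisfies
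\[
    \gap(R_0,\hat P_D)\le(1+\kappa)\gap(R_0,P_E)
    +\frac{C\log^2(2N)}{\kappa N}\Bigl(I+\log\frac1\delta\Bigr)
\]
with probability at least $1-\delta$ over $D\sim P_E^N$. The bound also holds in expectation, without the term $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Let $\phi\in\Phi$. Projection onto $\Phi$ does not increase the distance to $\phi$, and $\|G(\phi_k)\|^2\le|\cD|+1$. Hence
\[
    \|\phi_{k+1}-\phi\|^2\le\|\phi_k-\phi\|^2-2\alpha F(\phi_k)+2\alpha\,\phi^\intercal G(\phi_k)+\alpha\omega .
\]
The average of the vectors $G(\phi_k)$ is $(\hat P,-1)$. Summing over $k$ and using Lemma~\ref{lem:nonnegative}, we get
\[
    \phi^\intercal(\hat P,-1)\ge-\frac{\|\phi\|^2}{2\alpha K}-\frac\omega2 .
\]
Take $\phi=\phi[R_0,P_E,\nu]$, and let $v\le1$ be its last coordinate. If $v\ge-1$, then $\|\phi\|^2\le|\cT|+1$, and so $\phi^\intercal(\hat P,-1)\ge-\omega$. If $v<-1$, then $\phi^\intercal(\hat P,-1)\ge-1-v>0$ directly. Since $\nu$ is arbitrary, \eqref{eq:pairing} and \eqref{eq:gibbs} give $\log\E_{P_E^N}\exp X_{R_0,P_E}\le1$. In other words,
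\[
    \gap(R_0,\hat P_D)-(1+\kappa)\eta\preceq(\omega,\ \omega(I+1)).
\]
Both claims follow, because $I\ge1$.
\end{proof}

\begin{remark}
For an optimal expert we take $\kappa=1$. More generally, suppose that a bound $\eta\le\bar\eta$ is known, and put $\varepsilon_N=\log^2(2N)(I+\log(1/\delta))/N$. With $\kappa=\min\{1,\sqrt{\varepsilon_N/\bar\eta}\}$, the learner falls short of the expert's value by at most $C(\sqrt{\bar\eta\,\varepsilon_N}+\varepsilon_N)$.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:main} works in dimension $|\cT|^{N+1}+1$ and uses exact projections. Theorem~\ref{thm:main} bounds the number of demonstrations and makes no claim about running time.
\end{remark}

\section{A proof of optimality of the rate}\label{sec:lower}

The lower bound uses the familiar device of rarely visited states, as in \cite{RYJR20}.

\begin{lemma}\label{lem:lower}
Let $1\le m\le N$, $t>0$, $H=1$, $\mathcal S=\{0,\dots,m\}$ and $\mathcal A=\{\pm1\}$. Let each state $i\ge1$ have probability $1/(2N)$. Suppose that for every $\sigma\in\{\pm1\}^m$ there is $R_\sigma\in\cR$ with
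\[
    R_\sigma(0,1)=R_\sigma(0,-1),
    \qquad
    R_\sigma(i,\sigma_i)\ge R_\sigma(i,-\sigma_i)+t\quad(1\le i\le m).
\]
Then for every learner, possibly randomized, there are a true return $R_\sigma$ and a deterministic optimal expert for which the loss is at least $tm/(16N)$ with probability at least $1/7$.
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly. Let the expert play $\sigma_i$ at state $i\ge1$ and $1$ at state $0$. Let $W\in[0,1]$ be the average over $i\ge1$ of the probability that the learned policy plays $-\sigma_i$ at $i$. The loss is at least $tmW/(2N)$.

State $i$ is absent from the data with probability $(1-\frac1{2N})^N\ge\frac12$. In that case $\sigma_i$ is uniform given the data. Hence $\E W\ge1/4$, and so $\Pr(W\ge1/8)\ge1/7$. Some fixed $\sigma$ satisfies the same inequality.
\end{proof}

We now fix a reward class and let the dynamics vary.

\begin{definition}
Let $\cG$ be a nonempty class of functions from a set $\mathcal X$ of outcomes to $[-1,1]$. An \emph{environment} for $\cG$ consists of $\mathcal S$, $\mathcal A$, $H$, dynamics, and a known map $o\colon\cT\to\mathcal X\sqcup[-1,1]$. A number $c\in[-1,1]$ stands for a known payoff, and we set $g(c)=c$ for all $g\in\cG$. The return class is $\cR=\{g\circ o:g\in\cG\}$.

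The \emph{fat-shattering dimension} $\fat(t)$ is the supremum of those $m$ for which there are $x_1,\dots,x_m\in\mathcal X$ and $c_1,\dots,c_m\in[-1,1]$ such that, for every $\sigma\in\{\pm1\}^m$, some $g\in\cG$ satisfies $\sigma_i(g(x_i)-c_i)\ge t$ for all $i$. Put
\[
    \psi_N:=\frac1N\sup_{t>0}\,t\min\{\fat(t),N\}.
\]
\end{definition}

\begin{proposition}[\cite{ABCH97}; see {\cite[Chapter 12]{AB99}}]\label{prop:abch}
There are absolute constants $c,C>0$ with the following property. Consider a class of $[-1,1]$-valued functions on at most $N$ points, and let $0<t\le1$. If its fat-shattering dimension at scale $ct$ is $m$, then every subset that is $t$-separated in the maximum norm has size at most $\exp(C(1+m)\log^2(2N/t))$.
\end{proposition}

\begin{theorem}\label{thm:fat}
Let $\cG$ be any such class, and let $N\ge2$.
\begin{enumerate}
\item[(1)] In every environment, and for every true return and optimal expert, Algorithm~\ref{alg:main} with $\kappa=1$ has loss at most
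\[
    C\log^5(2N)\Bigl(\psi_N+\frac1N\Bigr)+\frac{C\log^2(2N)\log(1/\delta)}N
\]
with probability at least $1-\delta$.
\item[(2)] There is an environment in which every learner, for some true return and optimal expert, has loss at least $\psi_N/32$ with probability at least $1/7$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Trajectories with a known payoff do not separate elements of $\cR$. The restriction of $\cG$ to at most $N$ outcomes has fat-shattering dimension at most $\min\{\fat(ct),N\}\le N\psi_N/(ct)$ at scale $ct$. Use Proposition~\ref{prop:abch} for $t\ge1/N$, and $\cM(t)\le(3/t)^N$ for $t<1/N$. This gives
\[
    I\le1+\int_0^{1/N}N\log\frac3t\,dt+C\log^2(2N)\int_{1/N}^1\Bigl(1+\frac{N\psi_N}t\Bigr)dt
    \le C(1+N\psi_N)\log^3(2N).
\]
Now apply Theorem~\ref{thm:main}.

(2) We may assume $\psi_N>0$. Choose $t$ such that $m=\min\{\fat(t),N\}$ satisfies $tm\ge N\psi_N/2$, and take $x_i,c_i$ as in the definition. In the setting of Lemma~\ref{lem:lower}, put $o(i,1)=x_i$, $o(i,-1)=c_i$ and $o(0,\pm1)=0$. The lemma gives the claim.
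\end{proof}

The environment in (2) has a single decision between two actions. Thus, in the worst case over environments, long horizons, random transitions and large action sets cost only logarithmic factors and an additive $\tilde O(1/N)$.

\section{Examples}\label{sec:examples}

\begin{example}[apprenticeship learning]\label{ex:linear}
Let each trajectory have a known feature vector $f_\tau\in[-1,1]^d$, where $d\ge2$, and let
\[
    \cR=\{\tau\mapsto\theta^\intercal f_\tau:\|\theta\|_1\le1\}.
\]
This includes weights in the simplex $\Delta^d$, as in multi-objective optimization. Put $d_N=\min\{d,N\}$. For $0<t\le1$ we claim that
\begin{equation}\label{eq:maurey}
    \log\cM(t)\le\min\Bigl\{d_N\log\frac3t,\ \frac{C\log(2d)\log(2N)}{t^2}\Bigr\}.
\end{equation}
The first bound compares volumes, either in the $\ell_1$-ball of $\mathbb R^d$ or in $[-1,1]^N$. The second is Maurey's sampling argument (see \cite{Zha02}). Write $\theta$ as the mean of a random element of $\{0,\pm e_1,\dots,\pm e_d\}$, and average $q=\lceil8\log(4N)/t^2\rceil$ independent copies. By Hoeffding's inequality, some outcome approximates the return within $t/2$ on $N$ given trajectories. Returns at distance more than $t$ have different approximants, so $\cM(t)\le(2d+1)^q$.

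Splitting the integral at $t=d_N^{-1/2}$ gives $I\le C\sqrt{d_N}\log(2d)\log(2N)$. By Theorem~\ref{thm:main}, for an optimal expert the loss is at most
\[
    \frac{C\log^2(2N)}N\Bigl(\sqrt{d_N}\,\log(2d)\log(2N)+\log\frac1\delta\Bigr)
\]
with probability at least $1-\delta$.

The matching lower bound holds even for $\theta\in\Delta^d$ and $f_\tau\in\{0,1\}^d$. Let $m$ be the largest power of two with $m\le\min\{d/2,N\}$, so that $m\ge d_N/4$. Let $x_1,\dots,x_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. For $\sigma\in\{\pm1\}^m$, put $w_\sigma=m^{-3/2}\sum_i\sigma_ix_i$. Then
\[
    \|w_\sigma\|_1\le\sqrt m\,\|w_\sigma\|_2=1,
    \qquad
    w_\sigma^\intercal x_i=\sigma_i/\sqrt m .
\]
Choose $\theta_\sigma=(\theta',\theta'',0)\in\Delta^d$ with $\theta'-\theta''=w_\sigma$. Set
\[
    f_{(i,a)}=\Bigl(\frac{\mathbf 1+ax_i}2,\ \frac{\mathbf 1-ax_i}2,\ 0\Bigr)\quad(i\ge1),
    \qquad f_{(0,a)}=0 .
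\]
Then $\theta_\sigma^\intercal f_{(i,a)}=\frac12+\frac{a\sigma_i}{2\sqrt m}$. Lemma~\ref{lem:lower} with $t=m^{-1/2}$ gives a loss of at least $\sqrt{d_N}/(32N)$ with probability at least $1/7$.

Hence, for small $\varepsilon$ and any fixed failure probability below $1/7$, the minimax number of demonstrations is
\[
    \min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}
\]
up to factors polylogarithmic in $d$ and $1/\varepsilon$.
\end{example}

\begin{remark}
In the discounted model of \cite{AN04,SS07}, take $f_\tau=(1-\lambda)\sum_h\lambda^{h-1}f(s_h,a_h)$, where $\lambda$ is the discount factor. Truncation at time $H$ changes every gap by at most $2\lambda^H$. The bound of Theorem~\ref{thm:main} does not depend on $H$, so this error can be made negligible. For the lower bound, let the first action lead to an absorbing state that repeats its feature vector.
\end{remark}

\begin{example}[finite classes]
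If $\cR$ is finite, then $I\le1+\log|\cR|$. The loss for an optimal expert is $O(\log^2(2N)\log(e|\cR|/\delta)/N)$. Up to the factor $\log^2(2N)$, this extends the rate of \cite{JLB26} to stochastic dynamics.
\end{example}

\begin{example}[a separate reward at each step]
Let $R=\frac1H\sum_hr_h(s_h,a_h)$, where each $r_h$ takes values in $[0,1]$ and belongs to a known class of size at most $B$, with $B\ge2$. Then $\log|\cR|\le H\log B$. So cardinality alone gives a loss of $\tilde O(H^2\log B/N)$ in the total reward $\sum_hr_h$.

However, $\cR$ is contained in a class of Example~\ref{ex:linear} with $d=HB$. Use the cardinality for $t<H^{-1/2}$, and the second bound in \eqref{eq:maurey} otherwise. This gives $I\le C\sqrt H\log(HB)\log(2N)$, and the loss in total reward improves to $\tilde O(H^{3/2}\log B/N)$.
\end{example}

\section{Related work}\label{sec:related}

\subsection*{Stochastic dynamics}

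The bounds of \cite{AN04,SS07} compare the learner with an arbitrary expert, and they come with efficient algorithms. For an optimal expert, Example~\ref{ex:linear} improves the $1/\varepsilon^2$ bound of \cite{SS07} once $\varepsilon$ is below $1/\sqrt d$ by a polylogarithmic factor. It also shows that their bound is essentially optimal for larger $\varepsilon$.

The rates of order $1/N$ in \cite{RYJR20,RHY21} are for tabular problems. Those in \cite{SRP22,FBM24} allow function approximation but assume a model of the expert's policy. The fast rates in \cite{SK26,ZLBZ26} concern regularized formulations. We assume only a model of the return, and we measure the unregularized gap.

\subsection*{Inverse optimization}

B\"armann et al.\ \cite{BMPS18} applied online subgradient methods to the suboptimality loss, and Kitaoka and Eto \cite{KE23} connected that loss with Wasserstein IRL. Faster rates for one-step problems appear in \cite{GGK21,STBO25,FMSM26,JLB26,Dew26}. Closest to ours are the optimistic rate for finite classes of Joshi et al.\ \cite{JLB26} and the multiscale method of Dewasurendra \cite{Dew26}. Joshi et al.\ also allow adaptively chosen demonstrations, which we do not.

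We further recall a regret bound of order $\sqrt d$ for one-step problems on Euclidean balls, announced by Sakaue in 2026; this attribution is from memory. We do not claim the exponent $1/2$ as new in that setting. Our contribution is the upper bound under stochastic dynamics, in terms of the returns on $N$ trajectories, and the resulting characterization for all reward classes.

\subsection*{Origins of the tools}

The identity $Q\ell_R=\gap(R,Q)$ is the performance difference lemma \cite{KL02}. Subtracting martingale increments of a value function is a standard way to reduce variance; see for instance \cite{JL16}. Averaged predictive laws are used in \cite{YB99}, and the passage from Bayesian to minimax bounds in \cite{BDKP15}. Solving a game by averaging best responses is as in \cite{FS99,SS07}. Lemma~\ref{lem:chain} combines classical chaining and double sampling. The step that we believe to be new is the use of the weak-type inequality in Lemma~\ref{lem:rare}, together with the thresholded chain in Proposition~\ref{prop:bayes}.

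\section{Conclusion}

We determined the minimax rate of IRL from an optimal expert under known dynamics, up to logarithmic factors. It is governed by the fat-shattering dimension of the reward class. With $d$ linear features, about $\min\{\sqrt d/\varepsilon,1/\varepsilon^2\}$ demonstrations are necessary and sufficient.

Three questions remain. The first is whether the rate for linear rewards can be attained in polynomial time with a planning oracle. The second is whether the logarithmic factors can be removed. The third is how much interaction with the environment is needed to keep this number of demonstrations when the dynamics are unknown.

\end{document}
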